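\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumerate,natbib,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newenvironment{Proof}{\noindent{\bf Proof.}}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\oP}{o_{\mathrm{P}}}
\newcommand{\OP}{O_{\mathrm{P}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\numberwithin{equation}{section}

\begin{document}
\begin{titlepage}
\title{\Large\bf How many outliers can high-dimensional inference tolerate? Sharp thresholds for outliers independent of the errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
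\noindent Beyhum (2020) obtains efficient inference on a treatment coefficient with many controls, allowing $o(\sqrt n/\log n)$ outliers when the errors are Gaussian. We study how far the number $N=o(n)$ of outliers can be raised when they are independent of the errors but otherwise arbitrary. The controls and the outcome error are Gaussian, the sparsity is $o(n/\log p)$, and the treatment error has a known shape, all moments and an unknown scale. The answer depends on the orders of the real zeros of its characteristic function. A zero of order $m$ yields the rate $n^{-1/2}+N^{1-1/(2m)}/n$. We prove that this rate is minimax for a sum of $m$ uniform variables, with or without a Gaussian component. Root-$n$ inference then stops at $n^{m/(2m-1)}$ outliers, against $\sqrt n$ for a Gaussian error. For a class of regular densities we obtain the same thresholds and the exact efficiency bound between them. The variance of least squares without outliers can be attained with $o(n)$ outliers if the treatment error is uniform, and with $o(n^{2/3})$ outliers if it is triangular.

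\bigskip
\noindent\textbf{KEYWORDS:} robust regression, high-dimensional regression, mean-shift outliers, minimax lower bound, efficiency.

\bigskip
\noindent\textbf{MSC 2020 Subject Classification:} Primary 62F35; secondary 62C20, 62J07.
\end{abstract}
\thispagestyle{empty}
\end{titlepage}

\section{Introduction}

The data are $n$ i.i.d.\ copies of an outcome $y_i$, a scalar treatment $d_i$ and controls $x_i\in\R^p$, where $p$ may be much larger than $n$. They satisfy
\begin{align}
y_i&=\alpha d_i+x_i^\top\beta+\gamma_i+u_i,\label{reg}\\
d_i&=x_i^\top\beta^1+\gamma_i^1+\xi_i.\label{lp}
\end{align}
The vectors $\beta$ and $\beta^1$ have at most $s$ nonzero entries, and $u_i$ and $\xi_i$ are error terms. Observation $i$ is an outlier when $(\gamma_i,\gamma_i^1)\ne(0,0)$. This has probability at most $\epsilon$, and we call $N=n\epsilon$ the number of outliers. The parameter of interest is $\alpha$.

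This is the model of \citet{beyhum}, whose two-step estimator has the asymptotic variance of least squares without outliers. With Gaussian errors, the conditions for this result are $s\log p=o(\sqrt n)$ and $N=o(\sqrt n/\log n)$. If the outliers can depend on the errors, little more can be hoped for: changing a fraction $\epsilon$ of the outcomes can mimic a change in $\alpha$ of order $\epsilon$ \citep[see][]{cgr}. We therefore consider outliers that are independent of $(\xi_i,u_i)$. They may have any size, and may depend on the controls and on each other. This covers rare confounding shocks, as well as the simulation design of \citet{beyhum}, where the outliers are functions of the controls.

Our starting point is the remark in \citet{beyhum} that the moment behind the second step is Neyman orthogonal with respect to the outliers. Orthogonality protects against small shifts, whereas outliers are rare shifts of any size. One needs instead an instrument $F$ such that $\E[F(\xi_i+z)]=0$ for \emph{every} $z$ and $\E[\xi_iF(\xi_i)]\neq0$. If the characteristic function of $\xi_i$ has a real zero $t$ of order $m$, then $F(z)=z^{m-1}e^{\ii tz}$ has both properties. For $m\ge2$ it is unbounded, so distant outliers inflate its variance. Truncating it smoothly at $L$ leaves a bias of order $\epsilon/L$ and a variance of order $(1+\epsilon L^{2m-2})/n$. The best choice, $L=N^{1/(2m)}$, gives the rate
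\begin{equation}\label{rate}
\tau_m=\frac1{\sqrt n}+\frac{N^{1-1/(2m)}}{n}.
\end{equation}

Our main results are lower bounds showing that this trade-off cannot be avoided. We take the controls and $u_i$ Gaussian and $N=o(n)$. When $\xi_i$ is a sum of $m$ i.i.d.\ uniform variables, possibly with a Gaussian component, \eqref{rate} is the minimax rate up to constants. The largest number of outliers compatible with root-$n$ estimation is thus
$$n^{2/3},\quad n^{3/5},\quad n^{4/7},\quad\dots\qquad\text{for } m=2,3,4,\dots,$$
while $m=1$ allows any $N=o(n)$. Each of these cases occurs arbitrarily close to the Gaussian law, for which $\sqrt n$ cannot be exceeded. For a class of regular densities we also compute the smallest possible asymptotic variance.

The lower bounds hold even if the error laws are known and there are no controls. The estimators attaining them need only $s\log p=o(n)$ and do not use the error variances. Unlike the estimator of \citet{beyhum}, they rely on the independence assumption and on knowing the shape of the law of $\xi_i$.

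\textbf{Related literature.} Inference after partialling out many controls goes back to \citet{bch}, and we use the cross-fitting of \citet{dml}. \citet{dt} study sparse estimation with outliers in the outcome. \citet{cizek} propose outlier-resistant orthogonal moments, with nuisance estimators converging faster than $n^{-1/4}$.

Outliers that are independent of the noise have mostly been studied for location and scale parameters; see \citet{caijin}, \citet{ccnt} and \citet{kg}. These papers exhibit the $\sqrt n$ barrier under Gaussian noise, and the Gaussian case of Theorem \ref{thbound} is its regression analogue. The closest work for other laws is \citet{dikl}. It gives polynomially related upper and lower bounds on the sample complexity of estimating a location, including for sums of uniform variables. From this literature we borrow the construction of unfavourable shifts by cutting off a Fourier transform. In \citet{dikl} the information comes from frequencies at which the characteristic function is large. Here it comes from those at which it vanishes.

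Exponential polynomials are the classical solutions of homogeneous convolution equations \citep{schwartz}, and the uniform case underlies dithering \citep{schuchman}. In density deconvolution, zeros can slow down estimation, by an amount that depends on their order and on the tails of the target \citep{hm,bg,gk}. Our truncation trade-off is akin to theirs. Finally, \citet{msz} and \citet{jms} exploit non-Gaussian treatment errors to obtain orthogonality of higher order with respect to small nuisance errors. Non-Gaussianity does not suffice against outliers: we show that the $\sqrt n$ barrier also holds for Laplace and logistic errors.

\textbf{Notation.} For vectors, $\norm{\cdot}_0$, $\norm{\cdot}_1$ and $\norm{\cdot}_2$ have their usual meaning. Integrable functions are identified with signed measures. For a signed measure $\nu$, $\norm{\nu}_1$ is the mass of $|\nu|$ and $\F\nu(\omega)=\int e^{\ii\omega z}\nu(dz)$. We write $*$ for convolution, $\otimes$ for the product of measures and $\delta_z$ for a point mass. The function $z\mapsto z^jf(z)$ is written $z^jf$. For a function $w\ge0$, we set $[k]_w=(\int|k|^2/w)^{1/2}$, with $0/0=0$. The standard normal density and distribution function are $g$ and $\Phi$. We fix a smooth even function $\chi:\R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. We set $\operatorname{sign}(0)=1$. Constants $C$ do not depend on $n$ and may change from line to line.

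\section{Estimation}

\subsection{Framework}

Fix $\Lambda\ge1$ and a density $f$ with mean $0$, variance $1$ and moments of all orders. The quantities $p\ge2$, $s\ge1$ and $\epsilon$ depend on $n$. Throughout,
$$N/n\to0\qquad\text{and}\qquad N/\sqrt n\to\infty.$$
Since $\epsilon$ is only an upper bound, data with fewer outliers belong to the model too. Let $\mathcal P_n$ be the set of laws of \eqref{reg}--\eqref{lp} that satisfy the next assumption.

\begin{assumption}\label{asmodel}
The model meets four conditions:
\begin{enumerate}[\textup{(}i\textup{)}]
\item $(x_i,\gamma_i,\gamma_i^1)$, $\xi_i$ and $u_i$ are mutually independent, and $\Pr((\gamma_i,\gamma^1_i)\ne(0,0))\le\epsilon$;
\item $x_i\sim\mathcal N(0,\Sigma)$, $u_i\sim\mathcal N(0,\sigma^2)$ and $\xi_i=\theta\zeta_i$, where $\zeta_i$ has density $f$;
\item $|\alpha|\le\Lambda$, and $\theta$, $\sigma$ and the eigenvalues of $\Sigma$ lie in $[1/\Lambda,\Lambda]$;
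\item $\norm{\beta}_0\le s$ and $\norm{\beta^1}_0\le s$.
\end{enumerate}
\end{assumption}

Estimators may use $f$ and the bounds $\Lambda$, $s$ and $\epsilon$. Every statement about their convergence is uniform over $\mathcal P_n$. We drop the index $i$ for a generic observation.

Let $\phi=\F f$. A real number $t$ is a zero of order $r=r(t)\ge1$ if $\phi(t)=\dots=\phi^{(r-1)}(t)=0\ne\phi^{(r)}(t)$. Equivalently,
\begin{equation}\label{zero}
\E[\zeta^je^{\ii t\zeta}]=0\quad\text{for }0\le j<r,\qquad \E[\zeta^re^{\ii t\zeta}]\ne0.
\end{equation}
In that case $t\neq0$, and $-t$ is also a zero of order $r$. We put $L_r=N^{1/(2r)}$.

\subsection{Estimator}

Suppose that $\phi$ has a zero $t>0$ of order $m$. The reduced form of the outcome is $y_i=x_i^\top\beta^0+\gamma_i^0+\xi_i^0$, where $\beta^0=\beta+\alpha\beta^1$, $\gamma_i^0=\gamma_i+\alpha\gamma_i^1$ and $\xi_i^0=u_i+\alpha\xi_i$.

The first step removes the controls. Split the sample into two halves. On each half $I$, let $\widehat\beta^0$ minimize
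$$\frac1{|I|}\sum_{i\in I}\ell(y_i-x_i^\top b)+\lambda\norm{b}_1,\qquad \ell(z)=\sqrt{1+z^2},\qquad\lambda=\Big(\frac{\log p}{ns}\Big)^{1/4},$$
and define $\widehat\beta^1$ likewise with $d_i$ in place of $y_i$. Set $Y_i=y_i-x_i^\top\widehat\beta^0$ and $D_i=d_i-x_i^\top\widehat\beta^1$, using the half that does not contain $i$. Let $\widetilde\alpha$ be a median of the ratios $Y_i/D_i$. To estimate $1/\theta$, let $\widetilde v$ solve $n^{-1}\sum_ie^{-v|D_i|}=\E[e^{-|\zeta|}]$.

The second step refines these values while raising the truncation level. For $h>0$, let
\begin{align*}
H_h(z)&=\frac{z^{m-1}e^{\ii tz}\chi(z/L)}{\E[\zeta^me^{\ii t\zeta}]},\qquad L=\min(1/h,L_m),\\
T_h(v)&=\frac1n\sum_{i=1}^n\operatorname{Im}H_h(vD_i),\qquad
S_h(v,a)=\frac1n\sum_{i=1}^n\operatorname{Re}H_h(vD_i)\tanh(Y_i-aD_i).
\end{align*}
Fix $h_0>0$ and start at a point of $(h_0\Z)^2$ nearest to $(\widetilde v,\widetilde\alpha)$. For $h=h_0,h_0/2,h_0/4,\dots$, as long as $h\ge n^{-1/2}$, apply twice the update
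\begin{equation}\label{update}
(v,a)\longleftarrow\big(v-h\operatorname{sign}T_h(v),\ a+h\operatorname{sign}S_h(v,a)\big).
\end{equation}
The output is denoted by $(\bar v,\bar\alpha)$. The reason for proceeding gradually is that our bias bound at truncation level $L$ requires $(v,a)$ to be within $O(1/L)$ of the truth.

\subsection{Minimax rate of convergence}

\begin{theorem}\label{thup}
Suppose that $\phi$ has a zero of order $m$ and that $s\log p=o(n)$. If the constant $h_0$ is small enough, then $\bar\alpha-\alpha=\OP(\tau_m)$ and $\bar v-1/\theta=\OP(\tau_m)$.
\end{theorem}

For the lower bound, let $U_1,\dots,U_m$ be uniform on $[-1,1]$ and $Z$ be standard normal, all independent. For $\kappa\ge0$, let $f_{m,\kappa}$ be the density of $U_1+\dots+U_m+\kappa Z$, rescaled to have variance $1$. All the zeros of its characteristic function have order $m$.

\begin{theorem}\label{thlow}
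Let $f=f_{m,\kappa}$, with $m\ge1$ and $\kappa\ge0$ fixed. There is $c>0$ such that, for all large $n$ and every estimator $\widehat\alpha$,
$$\sup_{P\in\mathcal P_n}P\big(|\widehat\alpha-\alpha|\ge c\,\tau_m\big)\ge\frac14.$$
\end{theorem}

The two bounds match without logarithmic factors. As $\kappa\to\infty$, $f_{m,\kappa}$ tends to $g$ in total variation. Every neighbourhood of the Gaussian law therefore contains, for each $m$, a law with minimax rate $\tau_m$.

\subsection{Efficiency}

Let $t$ be a zero of order $r$ and let $0\le j<r$. We call the pair $(t,j)$ \emph{usable} if
$$N=o\big(n^{r/(r+j)}\big).$$
In particular, $(t,0)$ is always usable. Let $\mathcal H\subset L^2(f)$ be the closed span of the real and imaginary parts of $z^je^{\ii tz}$ over all usable pairs. Let $F^*$ be the orthogonal projection of the identity function on $\mathcal H$, and set
$$J=\E[F^*(\zeta)^2]\in[0,1].$$
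By \eqref{zero}, $J>0$ if and only if some pair $(t,r(t)-1)$ is usable.

\begin{theorem}\label{than}
If $J>0$ and $s\log p=o(n)$, there are estimators $\widehat\alpha$, $\widehat\sigma$ and $\widehat\theta$ such that
$$\frac{\theta\sqrt{nJ}}{\sigma}(\widehat\alpha-\alpha)\xrightarrow{d}\mathcal N(0,1),\qquad\widehat\sigma-\sigma\xrightarrow{\Pr}0,\qquad\widehat\theta-\theta\xrightarrow{\Pr}0.$$
\end{theorem}

Hence $\widehat\alpha\pm\Phi^{-1}(0.975)\,\widehat\sigma/(\widehat\theta\sqrt{nJ})$ has asymptotic coverage $95\%$, uniformly over $\mathcal P_n$. The asymptotic variance in \citet{beyhum} is $\sigma^2/\theta^2$, so $J$ is the fraction of the information that is retained. We prove that this fraction is the largest possible for the following densities.

\begin{assumption}\label{asreg}
There are $b\ge1$ and $\varrho\in(0,1]$ such that:
\begin{enumerate}[\textup{(}i\textup{)}]
\item $f$ is positive and $\log f$ is Lipschitz on $\R$;
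\item the real zeros of $\phi$, if any, have order at most $b$ and are more than $2\varrho$ apart;
\item $|\phi(\omega)|\ge e^{-b(1+|\omega|)}|\omega-t|^{r(t)}$ if $\omega$ is within $\varrho$ of a zero $t$, and $|\phi(\omega)|\ge e^{-b(1+|\omega|)}$ otherwise.
\end{enumerate}
\end{assumption}

The Laplace and logistic densities satisfy these conditions. So do their convolutions with finitely many uniform densities of commensurable widths. Indeed, convolution preserves (i), and it multiplies $\phi$ by a periodic product of sines divided by a power of $\omega$.

\begin{theorem}\label{thbound}
Let $f$ be Gaussian or satisfy Assumption \ref{asreg}. Suppose that $N/n^{r(t)/(r(t)+j)}\to\infty$ for every pair $(t,j)$ that is not usable. Then, for every sequence of estimators $\widehat\alpha$ and every $c>0$,
\begin{equation}\label{lam}
\liminf_{n\to\infty}\sup_{P\in\mathcal P_n}P\Big(\frac{\theta\sqrt n}{\sigma}|\widehat\alpha-\alpha|>c\Big)\ge2\Phi(-c\sqrt J).
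\end{equation}
\end{theorem}

When $J>0$, the estimator of Theorem \ref{than} attains \eqref{lam}. When $J=0$, the right-hand side equals $1$ for every $c$, so no estimator is root-$n$ consistent.

\begin{corollary}\label{cor}
Suppose that $f=f_{m,\kappa}$, or that $f$ satisfies Assumption \ref{asreg} and $m$ is the smallest order of a zero of $\phi$.
\begin{enumerate}[\textup{(}i\textup{)}]
\item If $N=o(n^{m/(2m-1)})$ and $s\log p=o(n)$, some estimator is root-$n$ consistent and asymptotically normal.
\item If $N/n^{m/(2m-1)}\to\infty$, no estimator is root-$n$ consistent.
\end{enumerate}
If $f$ is Gaussian, or satisfies Assumption \ref{asreg} and $\phi$ has no real zero, no estimator is root-$n$ consistent, however slowly $N/\sqrt n$ diverges.
\end{corollary}

The last statement shows that, with Gaussian errors, the condition on the outliers in \citet{beyhum} can be relaxed by at most a factor $\log n$.

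\section{Examples}

We now ask whether full efficiency, that is $J=1$, can survive beyond $\sqrt n$ outliers.

\begin{lemma}\label{examples}
The efficiency $J$ has three properties:
\begin{enumerate}[\textup{(}i\textup{)}]
\item if $f=f_{1,0}$ is uniform, then $J=1$;
\item if $f=f_{2,0}$ is triangular and $N=o(n^{2/3})$, then $J=1$;
\item if $f$ satisfies Assumption \ref{asreg}, then $J\le1-1/[f']_f^2<1$.
\end{enumerate}
\end{lemma}

With a uniform treatment error, both square-root conditions of \citet{beyhum} can thus be dropped: the variance $\sigma^2/\theta^2$ is attainable as soon as $s\log p=o(n)$ and $N=o(n)$. The explanation is that $d_i$, reduced modulo the length of the support of $\xi_i$, is independent of $(x_i,\gamma_i,\gamma_i^1,u_i)$. With a triangular error the transition is abrupt: nothing is lost below $n^{2/3}$ outliers, and root-$n$ consistency is lost above. Table \ref{tab} collects these cases.

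\begin{table}[ht]
\centering
\caption{Inference under Assumption \ref{asmodel} when $\sqrt n\ll N\ll n$ and $s\log p\ll n$}\label{tab}
\smallskip
{\small
\begin{tabular}{|l|c|c|}
\hline
Treatment error&Root-$n$ inference&Efficiency attained\\
\hline
Uniform&always&$1$\\
Triangular&below $n^{2/3}$ outliers&$1$\\
Laplace plus $m$ i.i.d.\ uniforms&below $n^{m/(2m-1)}$ outliers&$J\in(0,1)$, optimal\\
Gaussian, Laplace, logistic&never&$0$\\
\hline
\end{tabular}}
\end{table}

\section{Proofs}

\subsection{Proof of Theorem \ref{thup}}

To obtain uniform statements, we work along an arbitrary sequence of laws in $\mathcal P_n$. The residuals of the first step satisfy
\begin{equation}\label{resid}
D_i=\xi_i+G_i,\qquad Y_i-\alpha D_i=u_i+R_i,
\end{equation}
where $G_i=\gamma_i^1+x_i^\top(\beta^1-\widehat\beta^1)$ and $R_i=\gamma_i+x_i^\top(\beta^0-\widehat\beta^0)-\alpha x_i^\top(\beta^1-\widehat\beta^1)$. Given the other half of the sample, $(G_i,R_i)$ is a function of $(x_i,\gamma_i,\gamma_i^1)$.

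\subsubsection{Consistency of the first step}

\begin{lemma}\label{first}
If $s\log p=o(n)$, then $\norm{\widehat\beta^k-\beta^k}_2$ for $k=0,1$, $\widetilde v-1/\theta$ and $\widetilde\alpha-\alpha$ are $\oP(1)$. Moreover, if $a-\alpha=\oP(1)$, the bounded Lipschitz distance between the empirical law of the $(D_i,Y_i-aD_i)$ and the law of $(\xi,u)$ is $\oP(1)$.
\end{lemma}
\begin{Proof}
Write $\xi^1=\xi$ and $Q(b)=|I|^{-1}\sum_{i\in I}\{\ell(\xi_i^k+\gamma_i^k-x_i^\top b)-\ell(\xi_i^k+\gamma_i^k)\}$. Since $\ell$ is $1$-Lipschitz, symmetrization and the contraction inequality \citep[Theorem 4.12]{lt} give
$$\E\sup_{\lambda\norm b_1\le1}|Q(b)-\E Q(b)|\le\frac C\lambda\sqrt{\frac{\log p}n}\to0.$$
Let $\norm b_2\le1$. The variable $x^\top b$ is centred Gaussian and independent of $\xi^k$, the variance of $\xi^k$ is bounded, and $\ell''$ is bounded away from zero on compact sets. Taylor's formula thus gives $\E[\ell(\xi^k-x^\top b)-\ell(\xi^k)]\ge c\norm b_2^2$ for some $c>0$. By the Cauchy--Schwarz inequality, this expectation differs from $\E Q(b)$ by at most $2\sqrt{\epsilon\Lambda}$. Finally, $\norm{\beta^k+b}_1-\norm{\beta^k}_1\ge\norm b_1-2\sqrt{2s}$ and $\lambda\sqrt s\to0$.

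Fix $\eta\in(0,1)$. Uniformly over the sphere $\norm b_2+\lambda\norm b_1=\eta$, the criterion at $\beta^k+b$ exceeds its value at $\beta^k$ by at least
$$c\norm b_2^2+\lambda\norm b_1-\oP(1)\ge\min(c\eta^2/4,\eta/2)-\oP(1).$$
By convexity, $\widehat\beta^k-\beta^k$ lies inside this sphere with probability tending to one.

It follows that, for each $\eta>0$, the proportion of indices with $|G_i|+|R_i|>\eta$ is $\oP(1)$. With \eqref{resid}, this proves the claim on the empirical law. The consistency of $\widetilde v$ and $\widetilde\alpha$ follows along any subsequence on which $(\theta,\sigma)$ converges, because $v\mapsto\E[e^{-v|\xi|}]$ is strictly decreasing and $u/\xi$ has a positive symmetric density.
\end{Proof}

\subsubsection{Moments of a truncated instrument}

The next lemma is applied to each half of the sample, conditionally on the other half.

\begin{lemma}\label{moments}
Treat $\widehat\beta^0$ and $\widehat\beta^1$ as deterministic, with $\norm{\widehat\beta^k-\beta^k}_2\to0$. Let $t$ be a zero of order $r$, $0\le j<r$ and $F(z)=z^je^{\ii tz}$. Let $\psi$ be a smooth function which is bounded, as is each of its derivatives. Consider deterministic sequences with $n^{-1/2}\le h\to0$, $v\theta-1=O(h)$ and $a-\alpha=O(h)$. Put $L=\min(1/h,L_r)$ and $W=F(vD)\chi(vD/L)\psi(Y-aD)$. Then
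\begin{align*}
&\E[W]=(v\theta-1)\E[\zeta F'(\zeta)]\E[\psi(u)]-(a-\alpha)\theta\,\E[\zeta F(\zeta)]\E[\psi'(u)]+o(h)+O(\epsilon L^{j-r}),\\
&\E|W-F(\zeta)\psi(u)|^2=o(1)+O(\epsilon L^{2j}).
\end{align*}
\end{lemma}
\begin{Proof}
Let $\eta=v\theta-1$, $\Delta=a-\alpha$ and $U=u+R-\Delta G$. Then $vD=(1+\eta)\zeta+vG$ and $Y-aD=U-\Delta\theta\zeta$. Let $\mathcal O$ be the event that the observation is an outlier. The variable $\zeta$ is independent of $(G,U,\mathbf 1_{\mathcal O})$.

Consider first $\mathcal O$. Write $K(z)=z^j\chi(z/L)$, so that $|K^{(l)}|\le CL^{j-l}$ for $0\le l\le r$. We have $W=e^{\ii t\zeta}A(\zeta)$, where
$$A(z)=K((1+\eta)z+vG)\,e^{\ii t(\eta z+vG)}\,\psi(U-\Delta\theta z).$$
Since $|\eta|+|\Delta|\le C/L$, Leibniz's rule gives $|A^{(r)}|\le CL^{j-r}$, whatever the values of $G$ and $U$. Expand $A$ around $0$ to order $r-1$. By \eqref{zero}, the polynomial part does not contribute to the conditional mean of $W$ given $(G,U,\mathbf 1_{\mathcal O})$. Therefore $|\E[W\mathbf 1_{\mathcal O}]|\le C\epsilon L^{j-r}$. Moreover $|W|\le CL^j$, so $\mathcal O$ contributes $O(\epsilon L^{2j})$ to the second claim.

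On $\mathcal O^c$, $G$ and $R$ coincide with centred Gaussian variables whose variances tend to $0$. For each $l\ge1$, $|F(z)|(1-\chi(z/L))\le|z|^{j+l}L^{-l}$. For $l$ large enough, $L^{-l}=o(h)$, because $L\ge\min(1/h,n^{1/(4r)})$ eventually. So the factor $\chi(vD/L)$ can be removed on $\mathcal O^c$ at a cost $o(h)$ in $L^2$. Next,
\begin{align*}
F(vD)\psi(Y-aD)&=F(\zeta+vG)\psi(U)+\eta\,\zeta\psi(U)\int_0^1F'(\zeta+vG+w\eta\zeta)\,dw\\
&\quad-\Delta\theta\,\zeta F(vD)\int_0^1\psi'(U-w\Delta\theta\zeta)\,dw.
\end{align*}
Multiply this identity by $\mathbf 1_{\mathcal O^c}$. The first term on the right has mean zero by \eqref{zero}. The factors of $\eta$ and $-\Delta\theta$ differ from $\zeta F'(\zeta)\psi(u)$ and $\zeta F(\zeta)\psi'(u)$ by variables that tend to $0$ in probability and are bounded in $L^4$. These variables therefore tend to $0$ in $L^2$. The same is true of the difference between the left-hand side and $F(\zeta)\psi(u)$. Both claims follow.
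\end{Proof}

\subsubsection{Analysis of the second step}

For $F(z)=z^{m-1}e^{\ii tz}/\E[\zeta^me^{\ii t\zeta}]$, \eqref{zero} gives $\E[\zeta F(\zeta)]=1$ and $\E[\zeta F'(\zeta)]=\ii t$. For $L=\min(1/h,L_m)$, we have
$$\epsilon/L\le\epsilon h+\tau_m,\qquad(1+\epsilon L^{2m-2})/n\le\tau_m^2.$$
Apply Lemma \ref{moments} with $\psi=1$ and with $\psi=\tanh$. The leading terms of the conditional means of the half-sample versions of $T_h(v)$ and $S_h(v,a)$ are
\begin{equation}\label{leading}
t\theta(v-1/\theta)\qquad\text{and}\qquad\theta\,\E[\tanh'(u)](\alpha-a).
\end{equation}
Both slopes exceed a constant $c>0$.

Work on the event that the first-step errors are below a fixed sequence tending to $0$. By Lemma \ref{first}, this sequence can be chosen so that the event has probability tending to one uniformly over $\mathcal P_n$. There are $h_0>0$ and $M_0\ge1$ with the following property for large $n$. Whenever $M_0\tau_m\le h\le h_0$ and both coordinates of $(v,a)$ are within $4h$ of $(1/\theta,\alpha)$, the conditional means are within $ch/3$ of \eqref{leading} and the conditional variances are at most $C\tau_m^2$. Otherwise Lemma \ref{moments} would fail along a sequence with $h\to0$ and $h/\tau_m\to\infty$.

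Call the level $h$ good if $T_h$ and $S_h$ are within $2ch/3$ of \eqref{leading} at all such points $(v,a)$ of the grid $(h\Z)^2$. There are at most $81$ of these points. By Chebyshev's inequality on each half, a level $h\geq M_0\tau_m$ fails to be good with probability at most $C\tau_m^2/h^2$. Hence, for $M\ge M_0$, all levels $h\ge M\tau_m$ are good with probability at least $1-C/M^2-o(1)$.

At a good level, \eqref{update} moves a coordinate whose error is between $h$ and $4h$ towards the truth. A coordinate whose error is below $h$ ends with an error below $2h$. Two updates therefore turn errors of at most $4h$ into errors of at most $2h=4(h/2)$. By Lemma \ref{first}, the initial errors are at most $4h_0$ with probability tending to one. After the last level $h\ge M\tau_m$, the errors are thus at most $2h$, and the remaining updates move each coordinate by at most $2h$ in total. The final errors are at most $8M\tau_m$, which proves the theorem.

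\subsection{Proof of Theorem \ref{thlow}}

\subsubsection{A submodel and three inequalities}\label{submodel}

For both lower bounds we take $\beta=\beta^1=0$, $\theta=\sigma=1$, and $x\sim\mathcal N(0,I_p)$ independent of all other variables. The controls can then be ignored, and $(d,y)$ has density
$$\Gamma*b_\alpha,\qquad b_\alpha(z,u)=f(z)g(u-\alpha z).$$
Here $\Gamma$, the law of $(\gamma^1,\gamma^0)$, can be any probability measure on $\R^2$ with $\Gamma(\{0\})\ge1-\epsilon$.

For a finite positive measure $M$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{dp}
[M*k]_{M*w}^2\le\norm M_1[k]_w^2.
\end{equation}
Let $q_L(z)=\{\pi L(1+z^2/L^2)\}^{-1}$ be the Cauchy density with scale $L\ge1$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
\begin{equation}\label{planch}
\norm k_1^2\le[k]_{q_L}^2=\frac12\int\Big(L|\F k|^2+\frac1L|(\F k)'|^2\Big).
\end{equation}
Finally, $q_L(z-v)\ge q_L(z)/(2+2v^2)$, so Jensen's inequality yields
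\begin{equation}\label{cauchy}
q_L*f\ge q_L/4.
\end{equation}

\subsubsection{Shifts of the treatment}

\begin{lemma}\label{decon}
Let $f=f_{m,\kappa}$ and $1\le j<m$. For every $L\ge1$ there is a signed measure $\nu_L$, equal to $0$ if $L<4$, such that
$$\norm{\nu_L}_1\le CL^j,\qquad[z^jf-\nu_L*f]_{q_L}\le CL^{j-m}.$$
\end{lemma}
\begin{Proof}
For $L<4$ the claim holds because $f$ is bounded and has all moments. Let $L\ge4$. Rescaling only affects the constants, so we take $\phi(\omega)=(\sin\omega/\omega)^me^{-\kappa^2\omega^2/2}$. Then $\phi'/\phi=m\cot\omega-m/\omega-\kappa^2\omega$. By induction, $\phi^{(j)}/\phi$ is a polynomial of total degree at most $j$ in $\cot\omega$, $1/\omega$ and $\kappa\omega$. Put
$$X(\omega)=\chi(\kappa\omega/L),\qquad\Xi(\omega)=\sum_{k\in\Z}\chi(L(\omega-\pi k)),$$
and define
$$\F\nu_L=(-\ii)^j\frac{\phi^{(j)}}{\phi}\,X\,\{\chi+(1-\chi)(1-\Xi)\}.$$
This function is Hermitian, so $\nu_L$ is real.

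Write $\norm{\F\nu}_*=\norm\nu_1$; this norm is submultiplicative. The function $\chi\phi^{(j)}/\phi$ is smooth, compactly supported and free of $L$. The first bound therefore follows if, for $0\le l\le j$,
$$\norm{(\kappa\omega)^lX}_*\le CL^l,\qquad\norm{(1-\chi)\omega^{-l}}_*\le C,\qquad\norm{(1-\Xi)\cot^l\omega}_*\le CL^l.$$
The first of these holds by scaling. The second is clear for $l=0$ and follows from \eqref{planch} for $l\ge1$. The third concerns a $\pi$-periodic function, whose norm is the sum of the moduli of its Fourier coefficients $c_k$. For $l=0$, the coefficients of $\Xi$ are bounded by $CL^{-1}(1+k^2/L^2)^{-1}$. For $l\ge1$, the Cauchy--Schwarz inequality and Parseval's identity give
$$\Big(\sum_k|c_k|\Big)^2\le CL\sum_k|c_k|^2\Big(1+\frac{k^2}{L^2}\Big)\le C\int_{1/L}^2\big(L\omega^{-2l}+L^{-1}\omega^{-2l-2}\big)d\omega\le CL^{2l}.$$

The Fourier transform of $z^jf-\nu_L*f$ is $(-\ii)^j\phi^{(j)}\{(1-X)+X(1-\chi)\Xi\}$. The part containing $1-X$ vanishes if $\kappa=0$. If $\kappa>0$, it is supported on $|\omega|\ge L/\kappa$, and its contribution to \eqref{planch} decays faster than any power of $L$. The other part is supported within $2/L$ of the points $\pi k$, $k\ne0$. Since $|\phi^{(m)}(\omega)|\le C|\omega|^{-m}$, Taylor's formula bounds this part near $\pi k$ by $C|k|^{-m}L^{j-m}$, and its derivative by $C|k|^{-m}L^{j+1-m}$. The second bound now follows from \eqref{planch}.
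\end{Proof}

\subsubsection{Joint shifts of the treatment and the outcome}

Let $g_j=(-1)^jg^{(j)}$. Imitating $g_j$ accurately by shifts of $g$ takes a large mass. To avoid any loss in the rate, we use accurate imitations only at the small scales of the treatment, where Lemma \ref{decon} uses little mass.

\begin{lemma}\label{multi}
Let $f=f_{m,\kappa}$ and $L\ge1$. There are a mixture $q$ of Cauchy densities with scales at least $1$, and signed measures $V_1,\dots,V_{m-1}$ on $\R^2$, such that
$$V_j(\R^2)=0,\qquad\norm{V_j}_1\le CL^j,\qquad[(z^jf)\otimes g_j-V_j*b_0]_{q\otimes g}\le CL^{j-m}.$$
\end{lemma}
\begin{Proof}
Let $K=\lfloor\log_2L\rfloor$ and let $q$ be the density proportional to $\sum_{l=0}^K2^{-l}q_{2^{-l}L}$. Fix $j$. Write $\nu^l=\nu_{2^{-l}L}$ and $\rho_l=z^jf-\nu^l*f$. Then $\nu^K=0$, and Lemma \ref{decon} gives
$$\norm{\nu^l}_1\le CL^j2^{-lj},\qquad[\rho_l]_q\le CL^{j-m}2^{l(m-j+1/2)}.$$

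Let $k_0=j+2jm-1$. By solving a Vandermonde system, choose $a_0,\dots,a_{k_0}$ with $\sum_ka_kk^e=j!\,\mathbf 1_{\{e=j\}}$ for $e=0,\dots,k_0$. Put $\mu_l=\eta^{-j}\sum_ka_k\delta_{k\eta}$ with $\eta=2^{-l/(2j)}$. The map $v\mapsto g(\cdot-v)$ is smooth for the norm $[\cdot]_g$. By Taylor's formula,
$$\mu_l(\R)=0,\qquad\norm{\mu_l}_1\le C2^{l/2},\qquad[g_j-\mu_l*g]_g\le C\eta^{2jm}=C2^{-lm}.$$

Set $V_j=\sum_{l<K}(\nu^l-\nu^{l+1})\otimes\mu_l$. It has total mass zero, and $\norm{V_j}_1\le CL^j\sum_l2^{-l(j-1/2)}\le CL^j$. Since $(\nu^l-\nu^{l+1})*f=\rho_{l+1}-\rho_l$ and $\rho_K=z^jf$,
$$(z^jf)\otimes g_j-V_j*b_0=\rho_0\otimes g_j+\sum_{l<K}(\rho_{l+1}-\rho_l)\otimes(g_j-\mu_l*g).$$
The norm $[\cdot]_{q\otimes g}$ of the right-hand side is at most $CL^{j-m}\sum_l2^{-l(j-1/2)}\le CL^{j-m}$.
\end{Proof}

\subsubsection{Two hypotheses}

Let $m\ge2$, $L=L_m$ and $\alpha=c\epsilon/L$, where $c\in(0,1)$ is a small constant. Note that $\epsilon L^{-m}=\sqrt{\epsilon/n}$. We have $b_\alpha=\sum_{j\ge0}(\alpha^j/j!)(z^jf)\otimes g_j$. The $g_j$ are orthogonal for $[\cdot]_g$, with $[g_j]_g^2=j!$. Since $\zeta$ is sub-Gaussian and $\alpha\to0$, the sum $e_2$ of the terms with $j\ge m$ satisfies
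$$[e_2]_{b_0}^2\le\alpha^{2m}\E[\zeta^{2m}e^{\alpha^2\zeta^2}]\le Cc^2/n.$$
Put $V=\sum_{j=1}^{m-1}\alpha^jV_j/j!$. As $\alpha L=c\epsilon$, Lemma \ref{multi} gives
$$b_\alpha=b_0+V*b_0+e_1+e_2,\qquad\norm V_1\le Cc\epsilon,\qquad[e_1]_{q\otimes g}^2\le Cc^2\epsilon/n.$$

Let $A=2|V|+(\epsilon/2)\,q\otimes\delta_0$. For $c$ small enough, $\norm A_1\le\epsilon$. Define
\begin{align*}
\Gamma_1&=(1-\norm A_1)\sum_{k\ge0}A^{*k}=(1-\norm A_1)\delta_{(0,0)}+A*\Gamma_1,\\
\Gamma_0&=\Gamma_1+V*\Gamma_1=(1-\norm A_1)\delta_{(0,0)}+(A+V)*\Gamma_1.
\end{align*}
Since $V(\R^2)=0$ and $A+V\ge0$, both are probability measures with mass at least $1-\epsilon$ at the origin. So $\pp_0=\Gamma_0*b_0$ and $\pp_1=\Gamma_1*b_\alpha$ belong to the submodel, with coefficients $0$ and $\alpha$. Their difference is $\pp_1-\pp_0=\Gamma_1*(e_1+e_2)$.

The measure $A+V$ dominates both $A/2$ and $(\epsilon/2)\,q\otimes\delta_0$. With \eqref{cauchy}, this gives
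$$\pp_0\ge\tfrac12\,\Gamma_1*b_0,\qquad\pp_0\ge\tfrac\epsilon8\,\Gamma_1*(q\otimes g).$$
By \eqref{dp}, the chi-square divergence satisfies
$$[\pp_1-\pp_0]^2_{\pp_0}\le\frac{16}\epsilon[e_1]^2_{q\otimes g}+4[e_2]_{b_0}^2\le\frac{Cc^2}n.$$
The divergence between the laws of the two samples is at most $e^{Cc^2}-1$. For small $c$, their total variation distance is then at most $1/2$. Under one of them, any estimator errs by at least $\alpha/2$ with probability at least $1/4$.

For any $m\ge1$, the same argument applies to $b_0$ and $b_{c/\sqrt n}$ without outliers, because their divergence is $\E[e^{c^2\zeta^2/n}]-1\le Cc^2/n$. Since $\tau_m=n^{-1/2}+\epsilon/L_m$ and $\tau_1\le2n^{-1/2}$, the theorem follows.

\subsection{Proof of Theorem \ref{than}}

We will use the identities
\begin{equation}\label{ident}
\epsilon L_r^{2j}=\big(\sqrt n\,\epsilon L_r^{j-r}\big)^2=\big(N/n^{r/(r+j)}\big)^{(r+j)/r}.
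\end{equation}
Since $J>0$, some pair $(t,m-1)$ with $m=r(t)$ is usable. Compute $(\bar v,\bar\alpha)$ with this zero. By \eqref{ident}, $\tau_m=O(n^{-1/2})$, so Theorem \ref{thup} shows that $(\bar v,\bar\alpha)$ is root-$n$ consistent. Put $\widehat\theta=1/\bar v$ and let $\widehat\sigma$ be the median of the $|Y_i-\bar\alpha D_i|$ divided by $\Phi^{-1}(3/4)$. The latter is consistent by Lemma \ref{first}.

Let $F(z)=\operatorname{Re}\sum c_{t,j}z^je^{\ii tz}$ be a finite sum over usable pairs such that $\E[\zeta F(\zeta)]\ne0$. Let $F_n$ be the same sum with each term multiplied by $\chi(z/L_{r(t)})$. Let $\psi(z)=B\tanh(z/B)$ with $B>0$, and define
$$\widehat\alpha_{F,B}=\bar\alpha+\frac{\bar v\sum_iF_n(\bar vD_i)\psi(Y_i-\bar\alpha D_i)}{\E[\zeta F(\zeta)]\sum_i\psi'(Y_i-\bar\alpha D_i)}.$$

Take a deterministic sequence $(v,a)$ within $O(n^{-1/2})$ of $(1/\theta,\alpha)$. Apply Lemma \ref{moments} with $h=n^{-1/2}$, for which $L=L_r$. By \eqref{ident}, the two remainders due to the outliers are $o(n^{-1/2})$ and $o(1)$. Since $\E[\psi(u)]=0$, Chebyshev's inequality on each half gives
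\begin{align*}
\frac1{\sqrt n}\sum_iF_n(vD_i)\psi(Y_i-aD_i)&=\frac1{\sqrt n}\sum_iF(\zeta_i)\psi(u_i)\\
&\quad-\sqrt n(a-\alpha)\theta\,\E[\zeta F(\zeta)]\E[\psi'(u)]+\oP(1).
\end{align*}
The point $(\bar v,\bar\alpha)$ lies on a deterministic grid with mesh at least $n^{-1/2}$. For each $M$, boundedly many grid points are within $M/\sqrt n$ of $(1/\theta,\alpha)$. Hence the expansion also holds at $(\bar v,\bar\alpha)$; this is Le Cam's discretization argument. By Lemma \ref{first}, $n^{-1}\sum_i\psi'(Y_i-\bar\alpha D_i)=\E[\psi'(u)]+\oP(1)$. Therefore
$$\sqrt n(\widehat\alpha_{F,B}-\alpha)=\frac{n^{-1/2}\sum_iF(\zeta_i)\psi(u_i)}{\theta\,\E[\zeta F(\zeta)]\E[\psi'(u)]}+\oP(1).$$
Uniformly over $\mathcal P_n$, the law of this variable is within $o(1)$, in Kolmogorov distance, of the centred normal law with variance
$$\frac{\E[F(\zeta)^2]}{\theta^2\,\E[\zeta F(\zeta)]^2}\cdot\frac{\E[\psi(u)^2]}{\E[\psi'(u)]^2}.$$

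Choose finite sums $F^{[l]}\to F^*$ in $L^2(f)$, and $B=l$. As $\E[\zeta F^*(\zeta)]=J$, the variance tends to $\sigma^2/(\theta^2J)$ when $l\to\infty$, uniformly in $\theta,\sigma\in[1/\Lambda,\Lambda]$. Thus $\widehat\alpha=\widehat\alpha_{F^{[l_n]},l_n}$ has the stated limit if the deterministic sequence $l_n$ diverges slowly enough.

\subsection{Proof of Theorem \ref{thbound}}

Call a real function $k$ with $[k]_f<\infty$ \emph{concealable} if there are signed measures $\nu_n$ and probability measures $Q_n$ on $\R$ such that
\begin{equation}\label{conceal}
\norm{\nu_n}_1=o(\sqrt n\,\epsilon),\qquad[k-\nu_n*f]^2_{Q_n*f}=o(\epsilon).
\end{equation}

\subsubsection{From concealable functions to lower bounds}

\begin{lemma}\label{lan}
If $k$ is concealable, then \eqref{lam} holds with $[zf-k]_f^2$ in place of $J$.
\end{lemma}
\begin{Proof}
We use the submodel of Section \ref{submodel} with $\alpha=w/\sqrt n$, for fixed $w\in\R$. We replace $b_\alpha$ by $f(z)g(u-\alpha\bar z)$, where $\bar z=z\mathbf 1_{\{|z|\le\sqrt n\}}$. This changes the law of the sample by at most $n\Pr(|\zeta|>\sqrt n)\to0$ in total variation. We then have
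$$[b_\alpha-b_0-\alpha(\bar zf)\otimes g_1]_{b_0}^2=\E\big[e^{\alpha^2\bar\zeta^2}-1-\alpha^2\bar\zeta^2\big]=O(n^{-2}),$$
so that $[b_\alpha-b_0-\alpha(zf)\otimes g_1]_{b_0}=o(n^{-1/2})$.

Fix $\eta\in(0,1]$, and let $\mu^+=(\delta_\eta+\delta_{-\eta})/2$ and $\mu^-=(\delta_\eta-\delta_{-\eta})/(2\eta)$. Choose a probability measure $\bar Q\ge Q_n/2$ with $|\nu_n|\le2\norm{\nu_n}_1\bar Q$, and put
$$M_w=\epsilon\,\bar Q\otimes\mu^+-\alpha\,\nu_n\otimes\mu^-,\qquad\pp_w=(1-\epsilon)b_\alpha+M_w*b_\alpha.$$
The measure $M_w$ has mass $\epsilon$. By \eqref{conceal}, $0\le M_w\le2M_0$ for large $n$, so the outlier law is admissible. Since $\mu^+*g\ge g/2$, the density $\pp_0$ dominates each of $b_0/2$, $M_w*b_0/2$ and $(\epsilon/4)(Q_n*f)\otimes g$. Now
$$\pp_w-\pp_0=(1-\epsilon)(b_\alpha-b_0)+M_w*(b_\alpha-b_0)-\alpha(\nu_n*f)\otimes(\mu^-*g).$$
By \eqref{dp}, the middle term is $O(\sqrt{\epsilon/n})$ for the norm $[\cdot]_{\pp_0}$. By \eqref{conceal}, replacing $\nu_n*f$ by $k$ in the last term costs $o(n^{-1/2})$. Define $S$ by $Sb_0=(zf)\otimes g_1-k\otimes(\mu^-*g)$, and let $S_n=Sb_0/\pp_0$. We have shown that
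\begin{equation}\label{score}
\sqrt n(\pp_w/\pp_0-1)-wS_n\to0\quad\text{in }L^2(\pp_0).
\end{equation}

Let $\mathcal I=\int S^2b_0$. It is positive because $g_1$ and $\mu^-*g$ are linearly independent. Under $\pp_0$, both terms in \eqref{score} have mean zero. The ratio $b_0/\pp_0$ is at most $2$, and it tends to $1$ in $b_0$-probability because $\norm{\pp_0-b_0}_1\le2\epsilon$. Hence $S_n^2$ is uniformly integrable under $\pp_0$ and its mean tends to $\mathcal I$. Expanding the logarithm and applying Lindeberg's theorem, the log-likelihood ratio of the sample is, under $\pp_0$,
$$wZ_n-w^2\mathcal I/2+\oP(1),\qquad Z_n=n^{-1/2}\sum_iS_n(d_i,y_i)\xrightarrow{d}\mathcal N(0,\mathcal I).$$

For experiments with such an expansion, the local asymptotic minimax theorem \citep[Theorem 3.11.5]{vw} states that any estimators satisfy
$$\sup_{\mathcal W\subset\R\text{ finite}}\ \liminf_{n\to\infty}\ \max_{w\in\mathcal W}\ \Pr\nolimits_w\big(|\sqrt n\,\widehat\alpha-w|>c\big)\ge2\Phi(-c\sqrt{\mathcal I}).$$
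Finally, let $\eta\to0$. Then $[\mu^-*g-g_1]_g\to0$, so $\mathcal I\to[zf-k]_f^2$.
\end{Proof}

If $f=g$, then $J=0$. The function $k=\mu^-*g$ is concealable with $\nu_n=\mu^-$, because $\sqrt n\,\epsilon\to\infty$. Since $[zf-k]_f\to0$ as $\eta\to0$, the Gaussian case is proved.

\subsubsection{Concealable functions under Assumption \ref{asreg}}

Let $k_0=(z-F^*)f$, so that $[zf-k_0]_f^2=J$. By the Cauchy--Schwarz inequality, $|k_0|$ has moments of all orders. Thus $\F k_0$ is smooth with bounded derivatives. By the definition of $F^*$, $(\F k_0)^{(j)}(t)=0$ for every usable pair $(t,j)$.

Let $k$ be the convolution of $k_0$ with the $\mathcal N(0,\eta^2)$ density. Since $\log f$ is Lipschitz, translation by $v$ has operator norm at most $e^{C|v|}$ for $[\cdot]_f$. It is strongly continuous in $v$, because continuous compactly supported functions are dense. Minkowski's inequality and dominated convergence then give $[k-k_0]_f\to0$ as $\eta\to0$. By Lemma \ref{lan}, it remains to prove that $k$ is concealable for each fixed $\eta>0$.

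The function $\F k=e^{-\eta^2\omega^2/2}\F k_0$ and each of its derivatives decay faster than any exponential. For a zero $t$, put $\chi_t(\omega)=\chi(2(\omega-t)/\varrho)$. These functions have disjoint supports. By Assumption \ref{asreg}(iii) and \eqref{planch}, $(1-\sum_t\chi_t)\F k/\phi$ is the Fourier transform of an integrable function $\nu^*$, which does not depend on $n$.

Let $t$ be a zero of order $r$. Its usable pairs are $(t,0),\dots,(t,j-1)$, for some $j=j(r)\in\{1,\dots,r\}$. So $\F k$ vanishes to order at least $j$ at $t$. Define
$$A_t(\omega)=\chi_t(\omega)\,\frac{\F k(\omega)/(\omega-t)^j}{\phi(\omega)/(\omega-t)^r}.$$
Taylor's formula with integral remainder and Assumption \ref{asreg}(iii) give $|A_t|+|A_t'|\le Ce^{-|t|}$, with $C$ independent of $t$.

If $j=r$, let $\F\nu^t=A_t$ and $\rho^t=0$. Then \eqref{planch} gives $\norm{\nu^t}_1\le Ce^{-|t|}$.

If $j<r$, let $L=L_r$, which exceeds $4/\varrho$ for large $n$, and put
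$$\F\nu^t=\frac{1-\chi(L(\omega-t))}{(\omega-t)^{r-j}}A_t,\qquad\F\rho^t=\chi(L(\omega-t))\F k.$$
The first function is supported on $1/L\le|\omega-t|\le\varrho$. It is bounded by $Ce^{-|t|}|\omega-t|^{j-r}$, and its derivative by $Ce^{-|t|}|\omega-t|^{j-r-1}$. The second is supported on $|\omega-t|\le2/L$. It is bounded by $Ce^{-|t|}L^{-j}$, and its derivative by $Ce^{-|t|}L^{1-j}$. By \eqref{planch},
$$\norm{\nu^t}_1\le Ce^{-|t|}L_r^{r-j},\qquad[\rho^t]_{q_{L_r}}\le Ce^{-|t|}L_r^{-j}.$$
The pair $(t,j)$ is not usable, so the quantity in \eqref{ident} diverges. This means that $L_r^{r-j}=o(\sqrt n\,\epsilon)$ and $L_r^{-2j}=o(\epsilon)$.

In both cases, $\phi\,\F\nu^t=\chi_t\F k-\F\rho^t$. Only finitely many orders occur, and $\sum_te^{-|t|}<\infty$. Hence $\nu_n=\operatorname{Re}(\nu^*+\sum_t\nu^t)$ satisfies
$$\norm{\nu_n}_1=o(\sqrt n\,\epsilon),\qquad k-\nu_n*f=\operatorname{Re}\sum_t\rho^t.$$
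Let $Q_n$ be the average of the densities $q_{L_r}$ over the integers $1\le r\le b$. By \eqref{cauchy} and the triangle inequality, $[k-\nu_n*f]^2_{Q_n*f}=o(\epsilon)$. So $k$ is concealable, and the theorem is proved.

\subsection{Proof of Corollary \ref{cor}}

In (i), $(t,m-1)$ is usable for a zero $t$ of order $m$. Hence $J>0$ and Theorem \ref{than} applies.

In (ii), necessarily $m\ge2$. If $f=f_{m,\kappa}$, then $\sqrt n\,\tau_m\to\infty$ and Theorem \ref{thlow} applies. Under Assumption \ref{asreg}, replace $N$ by $\min(N,n^{m/(2m-1)}\log n)$. This shrinks the model and ensures the condition on $N$ in Theorem \ref{thbound}. Since $r/(2r-1)\le m/(2m-1)$ for $r\ge m$, no pair $(t,r(t)-1)$ is usable, and $J=0$.

In the last statement there is no usable pair, so again $J=0$ and Theorem \ref{thbound} applies.

\subsection{Proof of Lemma \ref{examples}}

(i) The functions $e^{\ii tz}$ with $\phi(t)=0$ are the nonconstant elements of the Fourier basis of the support of $f$. So $\mathcal H$ contains every function of $L^2(f)$ with mean zero.

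(ii) After rescaling, $f(z)=1-|z|$ on $[-1,1]$, and the zeros are the points of $2\pi\Z\setminus\{0\}$. All pairs are usable. Hence $\mathcal H$ contains $F=A_0+zA_1$ whenever $A_0$ and $A_1$ are bounded, $1$-periodic and have integral zero over a period. Fix $\eta\in(0,1)$. For $w\in(0,1)$, let
$$B(w)=\frac{\mathbf 1_{\{w\ge\eta\}}}{w\log(1/\eta)},\qquad\bar B=\int_0^1wB(w)\,dw,$$
and take $A_0(w)=wB(w)-\bar B$ and $A_1(w)=1-B(w)$. Then $F(z)-z$ equals $-\bar B$ at $z=w$, and $B(w)-\bar B$ at $z=w-1$. Since $f(w-1)=w$,
$$\E[(F(\zeta)-\zeta)^2]\le2\bar B^2+2\int_0^1wB(w)^2dw\le\frac2{\log^2(1/\eta)}+\frac2{\log(1/\eta)}.$$
Letting $\eta\to0$ shows that the identity function belongs to $\mathcal H$.

(iii) The score $f'/f$ is bounded. Integration by parts and \eqref{zero} show that it is orthogonal to $\mathcal H$ in $L^2(f)$. Its inner product with the identity function is $-1$, and its squared norm is $[f']_f^2$. Bessel's inequality gives $J+1/[f']_f^2\le1$.

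\begin{thebibliography}{99}
\small
\bibitem[Belloni et~al.(2014)]{bch} A.~Belloni, V.~Chernozhukov and C.~Hansen. Inference on treatment effects after selection among high-dimensional controls. \emph{Review of Economic Studies}, 81, 2014.
\bibitem[Belomestny and Goldenshluger(2021)]{bg} D.~Belomestny and A.~Goldenshluger. Density deconvolution under general assumptions on the distribution of measurement errors. \emph{Annals of Statistics}, 49, 2021.
\bibitem[Beyhum(2020)]{beyhum} J.~Beyhum. High-dimensional inference robust to outliers with $\ell_1$-norm penalization. arXiv:2012.14118, 2020.
\bibitem[Cai and Jin(2010)]{caijin} T.~T. Cai and J.~Jin. Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. \emph{Annals of Statistics}, 38, 2010.
\bibitem[Chen et~al.(2018)]{cgr} M.~Chen, C.~Gao and Z.~Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Annals of Statistics}, 46, 2018.
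\bibitem[Chernozhukov et~al.(2018)]{dml} V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey and J.~Robins. Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 21, 2018.
\bibitem[\v{C}\'{\i}\v{z}ek and \v{C}\'{\i}\v{z}kov\'a(2026)]{cizek} P.~\v{C}\'{\i}\v{z}ek and V.~\v{C}\'{\i}\v{z}kov\'a. Robust treatment estimation with high-dimensional controls. arXiv:2612.02095, 2026.
\bibitem[Comminges et~al.(2021)]{ccnt} L.~Comminges, O.~Collier, M.~Ndaoud and A.~B. Tsybakov. Adaptive robust estimation in sparse vector model. \emph{Annals of Statistics}, 49, 2021.
\bibitem[Dalalyan and Thompson(2019)]{dt} A.~S. Dalalyan and P.~Thompson. Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's $M$-estimator. arXiv:1904.06288, 2019.
\bibitem[Diakonikolas et~al.(2026)]{dikl} I.~Diakonikolas, G.~Iakovidis, D.~M. Kane and S.~Liu. Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130, 2026.
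\bibitem[Goldenshluger and Kim(2021)]{gk} A.~Goldenshluger and T.~Kim. Density deconvolution with non-standard error distributions: rates of convergence and adaptive estimation. arXiv:2101.02491, 2021.
\bibitem[Hall and Meister(2007)]{hm} P.~Hall and A.~Meister. A ridge-parameter approach to deconvolution. \emph{Annals of Statistics}, 35, 2007.
\bibitem[Jin et~al.(2025)]{jms} J.~Jin, L.~Mackey and V.~Syrgkanis. It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275, 2025.
\bibitem[Kotekal and Gao(2025)]{kg} S.~Kotekal and C.~Gao. Optimal estimation of the null distribution in large-scale inference. \emph{IEEE Transactions on Information Theory}, 71, 2025.
\bibitem[Ledoux and Talagrand(1991)]{lt} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[Mackey et~al.(2018)]{msz} L.~Mackey, V.~Syrgkanis and I.~Zadik. Orthogonal machine learning: power and limitations. In \emph{International Conference on Machine Learning}, 2018.
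\bibitem[Schuchman(1964)]{schuchman} L.~Schuchman. Dither signals and their effect on quantization noise. \emph{IEEE Transactions on Communication Technology}, 12, 1964.
\bibitem[Schwartz(1947)]{schwartz} L.~Schwartz. Th\'eorie g\'en\'erale des fonctions moyenne-p\'eriodiques. \emph{Annals of Mathematics}, 48, 1947.
\bibitem[van der Vaart and Wellner(1996)]{vw} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\end{thebibliography}

\end{document}
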